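# Sparser Than Stationary: The Structure of RMDA Iterates at a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm RMDA is known to identify the sparsity pattern of its limit point when its iterates converge slowly enough. In practice it is finished at a constant learning rate, where gradient noise can prevent convergence and this guarantee does not apply. This paper shows that in that regime the noise itself produces structure. For the group-LASSO regularizer, a smooth nonconvex loss, any constant momentum, and sufficiently isotropic noise, we prove that most nonzero groups of a typical iterate have norm at least of order $\sqrt\eta$, where $\eta$ is the learning rate. This yields dimension-free bounds on the number of nonzero groups, without convergence, nondegeneracy, or variance reduction. For convex losses, the iterates attain Maurey's optimal trade-off between sparsity and accuracy with no logarithmic factor. They can be sparser than every stationary point by an arbitrarily large factor. The proof bounds the information that the dual iterate can store about past samples.

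## 1 Introduction

Structured models are commonly trained by solving
$$
\min_{W\in\mathbb R^d}\quad F(W):=f(W)+\psi(W),\qquad f(W):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(W)],\tag{1}
$$
where $\psi$ promotes sparsity at the level of groups of weights. Huang and Lee (2022) proposed RMDA for this task, adding momentum to the regularized dual averaging of Xiao (2010). They proved that if the iterates converge, with small enough increments, to a nondegenerate point, then its sparsity pattern is found in finitely many steps. They also observed that this is the best a convergent sequence can do, because it must eventually contain every nonzero entry of its limit.

Their real-data experiments, however, spend at least the last half of the epochs at a constant learning rate. For group sparsity on ResNet50, this phase covers epochs 600 to 1500. With persistent noise the iterates need not converge, so both the guarantee and the ceiling on sparsity disappear. For example, a sequence converging to $(1/d,\dots,1/d)$ is eventually dense. A sequence that puts weight $1/k$ on $k$ coordinates, and cycles through the coordinates, has the same time average and is always $k$-sparse. We therefore ask:

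> *How sparse are the iterates of RMDA when they do not converge, and can they be sparser than the stationary points?*

Existing theory does not answer this. Identification results for dual averaging (Lee and Wright, 2012; Duchi and Ruan, 2021), its adaptive version (Huang and Lee, 2024), and the normal-map method (Qiu et al., 2023) all pass through convergence and deliver the sparsity of the limit. For nonconvex constrained problems, methods of the dual averaging family can fail to converge (Anagnostides et al., 2026).

The closest works at a constant learning rate are by Flammarion and Bach (2017) and Chao and Cheng (2019). The former prove convergence of the *averaged* iterate for quadratic losses and note that averaging loses sparsity. The latter derive limiting dynamics as the learning rate tends to zero. Neither bounds the number of nonzero weights independently of the dimension.

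A benchmark comes from approximation theory. Consider a convex loss with coordinate-wise curvature $\ell$ and a point of $\ell_1$ norm $B$. Some point with $k$ nonzero entries has a loss that is larger by only $O(\ell B^2/k)$, and this order is optimal. The bound goes back to Maurey (Pisier, 1981) and is attained by greedy methods that add one coordinate at a time (Shalev-Shwartz et al., 2010; Jaggi, 2013). We show that RMDA attains it too, although the algorithm has no sparsity budget.

The mechanism is as follows. The dual update contracts volume only along nonzero groups, and asymptotically along just one direction in each. This limits how much information the dual iterate can gain from each sample. A group that is only barely nonzero reveals much about the latest sample, so there cannot be many such groups.

The link between information and volume contraction is known for random dynamical systems (Baxendale, 1989; Bedrossian et al., 2022). We convert information into a bound on correlation as in Russo and Zou (2016) and Xu and Raginsky (2017). Momentum is handled by the classical device of invariant cones (Hirsch et al., 1977). To our knowledge, using these tools to prove sparsity is new.

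Our contributions are the following.

- ***No small groups.*** For nonconvex losses and state-dependent noise, few nonzero groups lie below an explicit scale $r_0$ of order $\sqrt\eta$ (Theorem 1).
- ***Sparsity without convergence.*** The number of nonzero groups has a bound that involves neither the number of groups nor their sizes. For convex losses, so does the objective error (Theorem 2).
- ***Unbiased sparsification.*** For quadratic losses, a typical iterate is a sparse and asymptotically unbiased estimate of a possibly dense minimizer (Theorem 3).
- ***Sharpness.*** The scale $r_0$ and the trade-off between sparsity and accuracy are tight up to constants on an explicit family of problems (Proposition 1).

## 2 Algorithm

The coordinates are partitioned into groups, and $W_g$ is the block of $W$ in group $g$. The regularizer is
$$
\psi(W)=\sum\nolimits_g\lambda_g\|W_g\|,\qquad \lambda_g\ge\lambda>0.
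$$
Groups of size one give the $\ell_1$ norm.

Fix a learning rate $\eta>0$, a momentum parameter $c\in(0,1]$, and a point $W^0$. With independent samples $\xi_t\sim\mathcal D$, RMDA computes
$$
Z^t=W^0-\eta\sum_{j=1}^t\sqrt{j/t}\,\nabla f_{\xi_j}(W^{j-1}),\qquad X^t=\operatorname{prox}_t(Z^t),\qquad W^t=(1-c)W^{t-1}+cX^t.
$$
Here $\operatorname{prox}_t$ is the proximal operator of $A_t\psi$, where $A_t:=\eta\sum_{j\le t}\sqrt{j/t}\in[2\eta t/3,\eta t]$. Explicitly,
$$
\operatorname{prox}_t(z)_g=(\|z_g\|-\lambda_gA_t)_+\,z_g/\|z_g\|,
$$
where $0/\|0\|$ denotes a fixed unit vector of the group.

The structured iterate is $X^t$. Huang and Lee denote it by $\tilde W^t$ and state their identification theorem for it. In the last phase of their experiments $c=1$, so $X^t=W^t$.

With $\rho_t:=\sqrt{1-1/t}$ and $\epsilon_t:=1-\rho_t\le1/t$, we have for $t\ge2$
$$
Z^t=\rho_tZ^{t-1}+\epsilon_tW^0-\eta\nabla f_{\xi_t}(W^{t-1}),\qquad A_t=\rho_tA_{t-1}+\eta.\tag{2}
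$$

## 3 Analysis

Call a unit vector a *group direction* if it is supported on one group, and write $\zeta_\xi(W):=\nabla f_\xi(W)-\nabla f(W)$. The next two assumptions hold throughout.

**Assumption 1.** Each $f_\xi$ is $\mathcal C^2$. There are $L>0$ and $L_2,\ell\in(0,L]$ such that for all $\xi$ and $W$, all unit vectors $v$, and all group directions $e$,
$$
\|\nabla^2f_\xi(W)\|\le L,\qquad \mathbb E\sup_{W'}\|\nabla^2f_\xi(W')v\|^2\le L_2^2,\qquad \langle e,\nabla^2f(W)e\rangle\le\ell.
$$
Moreover, $f$ is bounded below, and $\langle\nabla f(W),W\rangle\ge-M$ for some $M\ge0$ and all $W$.

One may always take $L_2=\ell=L$. A convex $f$ that is bounded below satisfies the last condition with $M=f(0)-\inf f$.

**Assumption 2.** There are $\nu\ge\sigma>0$ such that for all $W,v\in\mathbb R^d$ and all group directions $e$,
$$
\mathbb E\exp\langle v,\zeta_\xi(W)\rangle\le\exp(\nu^2\|v\|^2/2),\qquad \mathbb E\langle e,\zeta_\xi(W)\rangle_+\ge\sigma.
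$$
Moreover, $Z^1$ has a bounded density.

The lower bound is the excitation condition of Pemantle (1990), restricted to group directions. The proofs use (2) only for $t\ge2$. The density condition can therefore be enforced by adding an arbitrarily small Gaussian vector to $Z^1$ once, and all other noise may be discrete.

Define
$$
\kappa:=\frac\nu\sigma,\qquad \Lambda:=\ell+\eta L_2^2,\qquad r_0:=\frac{\sigma^2}{\nu}\sqrt{\frac\eta\Lambda}.
$$
The ratio $\kappa$ measures the anisotropy of the noise and equals $\sqrt{2\pi}$ for isotropic Gaussian noise. For $r\ge0$, let $k_r(W)$ be the number of groups with $\|W_g\|>r$, so that $k_0$ counts the nonzero groups.

Our results concern an iterate whose index $\tau$ is drawn independently and uniformly from $\{2,\dots,T\}$, as $T\to\infty$. The letter $C$ denotes constants that depend **only on $c$**, and $u\lesssim v$ means $u\le Cv+o(1)$. Terms written $o(\cdot)$ or $O(\cdot)$ may depend on all the problem data.

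### 3.1 Theoretical Results

All proofs are in Appendix A. The three lemmas assume
$$
a\eta L\le c/8,\qquad\text{where } a:=2\sum\nolimits_{i\ge0}(1-c/2)^i\sqrt{1+i}.\tag{3}
$$
Let $F^*:=\min F$, $\zeta_t:=\zeta_{\xi_t}(W^{t-1})$, and $D^t:=X^t-W^{t-1}$. The effect of the noise on one step is measured by
$$
R_t:=\big\langle\zeta_t,\ \operatorname{prox}_t(Z^t+\eta\zeta_t)-\operatorname{prox}_t(Z^t)\big\rangle\in[0,\eta\|\zeta_t\|^2].
$$
The first lemma follows the usual descent and regret analysis of dual averaging. It keeps $R_t$ instead of using the bound $\mathbb ER_t\le\eta d\nu^2$.

**Lemma 1.** *Under (3), the following hold.*

*(a) $\mathbb E\|D^\tau\|^2\lesssim\eta\,\mathbb ER_\tau$.*

*(b) $\mathbb E\|X^t\|^2=O(t)$ and $\mathbb E\psi(X^\tau)\le M+\mathbb ER_\tau+o(1)$.*

*(c) If $f$ is convex, then $\mathbb EF(X^\tau)\le F^*+\mathbb ER_\tau+o(1)$.*

When $c=1$, the algorithm can be run backward from $Z^T$ if the samples are known. With momentum this remains approximately true.

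**Lemma 2.** *Under (3), fix $T$ and $\xi_2,\dots,\xi_T$, and let $1\le t\le T$.*

*(a) The map $Z^1\mapsto Z^t$ is a bi-Lipschitz bijection of $\mathbb R^d$, and $W^t$ is an $a$-Lipschitz function of $Z^t$.*

*(b) There is a function $\hat Z^t$ of $(Z^T,\xi_{t+1},\dots,\xi_T)$ alone such that $\|\hat Z^t-Z^t\|\le2a\eta L\|D^t\|$.*

We next bound the mutual information between this reconstruction and the latest sample.

**Lemma 3.** *Under (3),*
$$
\frac1{T-1}\sum_{t=2}^TI(\xi_t;\hat Z^t)\lesssim\eta\Lambda\,\mathbb Ek_0(X^\tau).
$$

These lemmas lead to the main result.

**Theorem 1.** *There is $\gamma>0$, depending only on $c$, such that if $\kappa^4\eta L\le\gamma$, then for every $r>0$,*
$$
\mathbb E\big[k_0(X^\tau)-k_r(X^\tau)\big]\lesssim\Big(\frac r{r_0}+\kappa^2\sqrt{\eta L}\Big)\,\mathbb Ek_0(X^\tau).\tag{4}
$$
*Moreover,*
$$
\mathbb Ek_0(X^\tau)\lesssim\mathbb E\sum_g\min\Big\{1,\frac{\|X_g^\tau\|}{r_0}\Big\},\qquad \mathbb ER_\tau\lesssim\eta\nu^2\,\mathbb Ek_0(X^\tau).\tag{5}
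$$

The left side of (4) counts the groups with norm in $(0,r]$. It is bounded by a fraction of the number of *nonzero* groups, however many groups there are in total. The first bound in (5) shows that along the iterates, the group-LASSO norm controls the number of nonzero groups. Together with Lemma 1, this gives bounds in terms of the problem data.

**Theorem 2.** *There is $C_0$, depending only on $c$, such that the following hold whenever $\kappa^4\eta L\le\gamma$ and $\lambda\ge C_0\kappa^4\Lambda r_0$.*

*(a) $\mathbb Ek_0(X^\tau)\lesssim M/(\lambda r_0)$.*

*(b) Suppose that $f$ is convex. Let $W^\circ$ minimize $f+\psi/2$, and put $B:=\psi(W^\circ)/\lambda$. Then*
$$
\mathbb Ek_0(X^\tau)\lesssim B/r_0,\qquad \mathbb EF(X^\tau)-F^*\lesssim\kappa^4\Lambda Br_0.
$$

The product of the two bounds in (b) is $\kappa^4\Lambda B^2$. For bounded $\kappa$ and $\eta\le\ell/L_2^2$, this is Maurey's trade-off, and the learning rate selects the point on the curve.

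Theorem 2 is most informative when the groups are strongly coupled, so that $\ell\ll\|\nabla^2f\|$, while the noise is nearly isotropic. For quadratic losses the lower bound on $\lambda$ is unnecessary.

**Theorem 3.** *Let $f$ be quadratic with Hessian $H\succ0$, let $W^*$ minimize $F$, and let $\kappa^4\eta L\le\gamma$. Then $\mathbb EX^\tau\to W^*$ and $\mathbb E\|X_g^\tau\|\to\|W_g^*\|$ for every $g$. Furthermore,*
$$
\mathbb Ek_0(X^\tau)\lesssim k^*:=\sum_g\min\Big\{1,\frac{\|W^*_g\|}{r_0}\Big\},\qquad \mathbb EF(X^\tau)-F^*\lesssim\eta\nu^2k^*.
$$

Convergence of the mean is due to Flammarion and Bach (2017) for unweighted dual averaging without momentum, and we adapt their argument. The new point is that a group of $W^*$ below the scale $r_0$ counts only fractionally.

For example, take $f(W)=\frac12\|W-(\lambda+1/d)\mathbf 1\|^2$ and $\psi=\lambda\|\cdot\|_1$, with standard Gaussian gradient noise and $\eta\le\gamma/40$. The minimizer $\mathbf 1/d$ is dense. Yet for every $d$, Theorem 3 gives $\mathbb Ek_0(X^\tau)\lesssim\eta^{-1/2}$ and $\mathbb EF(X^\tau)-F^*\lesssim\eta^{1/2}$.

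## 4 Applications

### 4.1 Logistic Regression with Sampling Noise

Let $x$ be uniform on $[-1,1]^d$, and let $y\in\{0,1\}$ satisfy $P(y=1\mid x)\in[0.1,0.9]$. Use the logistic loss, the $\ell_1$ norm, one sample per step, and $W^0=0$. Assumption 1 holds with $L=d/4$, $L_2^2=d/48$, and $\ell=1/12$.

Since $|\langle v,\nabla f_\xi\rangle|\le|\langle v,x\rangle|$, we may take $\nu$ to be an absolute constant. Changing the label changes the $i$th partial derivative by $|x_i|$, so we may take $\sigma=1/40$. The first gradient $(1/2-y)x$ has a bounded density.

Theorem 1 thus applies with $\eta$ of order $1/d$ and gives $r_0$ of order $d^{-1/2}$. Most nonzero weights are then at least of order $\sqrt d$ times the size of a single gradient step in one coordinate.

### 4.2 Structured Sparsity in a Neural Network

Consider the network $x\mapsto\sum_ju_j\tanh(W_{j,:}x)$ with the logistic loss, fixed output weights $\|u\|_1\le1$, and any data distribution with $\|x\|_\infty\le1$. Group $W$ by columns, so that $k_0$ counts the inputs in use. Since $|\tanh'|$, $|\tanh''|$, and $|z\tanh'(z)|$ are at most one, Assumption 1 holds with $\ell=2$, $M=1$, and a finite $L$.

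Add independent $N(0,\varepsilon^2\eta^{-1}I)$ noise to each gradient, as in Langevin training. The sample gradients are bounded, so for all small $\eta$ we have $\kappa\le4$, $\Lambda\le3$, and $r_0$ of order $\varepsilon$. If $\lambda\ge C\varepsilon$, Theorem 2(a) gives
$$
\mathbb Ek_0(X^\tau)\lesssim1/(\lambda\varepsilon),
$$
whatever the width, the number of inputs, and their correlations.

### 4.3 Sharpness on a Synthetic Problem

Let $\psi=\|\cdot\|_1$, $H=(I+\mathbf 1\mathbf 1^\top)/2$, $\eta=d^{-2}$, and
$$
f_\xi(W)=\tfrac12\big\langle W-\tfrac4d\mathbf 1,\ H(W-\tfrac4d\mathbf 1)\big\rangle+\varepsilon d\,\langle\xi,W\rangle,\qquad \xi\sim N(0,I).
$$

**Proposition 1.** *There is $C_1\ge1$, depending only on $c$, such that the following hold for $C_1/d\le\varepsilon\le1/C_1$.*

*(a) The only stationary point $W^*$ has $d$ nonzero entries, and every $W$ satisfies*
$$
F(W)-F^*\ge\frac1{2k_0(W)+1}-\frac1d.
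$$

*(b) RMDA satisfies $1/\varepsilon\lesssim\mathbb Ek_0(X^\tau)\lesssim1/\varepsilon$ and $\varepsilon\lesssim\mathbb EF(X^\tau)-F^*\lesssim\varepsilon$.*

*(c) After each step, proximal SGD has at least $d/5$ nonzero entries in expectation. Setting at least half of the entries of $W^*$ to zero raises $F$ by at least $1/4$.*

As $d$ grows with $\varepsilon$ fixed, RMDA keeps a bounded number of weights, and its error is optimal for that number up to a constant. Any method converging to the stationary point keeps all $d$ weights.

The scale in Theorem 1 is also sharp here. The proof gives $\mathbb E\|X^\tau\|_1\lesssim1$, so the average nonzero entry has size at most of order $\varepsilon$, which is the order of $r_0$.

## 5 Conclusions

At a constant learning rate, RMDA has a source of sparsity that is separate from manifold identification. Noise makes very small nonzero groups rare, so the regularizer bounds how many groups are nonzero. The iterates can then be far sparser than any stationary point, at the smallest possible order of cost in accuracy.

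The results concern long-run averages, and we give no explicit burn-in time. The entropy argument alone leaves an error of order $d\log T/T$. The assumptions exclude ReLU networks and noise that vanishes or grows without bound, so we do not claim to explain the sparsity levels measured by Huang and Lee. We have not optimized the dependence on $\kappa$ or $c$.

## References

- I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.
- P. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probability Theory and Related Fields*, 1989.
- J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Inventiones Mathematicae*, 2022.
- S.-K. Chao and G. Cheng. A generalization of regularized dual averaging and its dynamics. arXiv:1909.10072, 2019.
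- J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 2021.
- N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. *COLT*, 2017.
- M. Hirsch, C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.
- Z.-S. Huang and C.-p. Lee. Training structured neural networks through manifold identification and variance reduction. *ICLR*, 2022. arXiv:2112.02612.
- Z.-S. Huang and C.-p. Lee. Regularized adaptive momentum dual averaging with an efficient inexact subproblem solver for training structured neural network. *NeurIPS*, 2024.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- S. Lee and S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 2012.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.
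- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- J. Qiu, L. Jiang, and A. Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828, 2023.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

# Appendices

## A Proofs

Let $\mathcal F_t$ be generated by $Z^1,\xi_2,\dots,\xi_t$. By induction, all iterates have finite second moments. Since $a\ge4/c$, condition (3) gives $\eta L\le c^2/32$. We also use $\rho_t\ge0.7$ for $t\ge2$, and $\|\nabla^2f\|\le L_2$.

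### A.1 Proof of Lemma 1

Put $X^0:=W^0$, $D^0:=0$, and $\Delta^t:=X^t-X^{t-1}$. Then
$$
W^t-W^{t-1}=cD^t,\qquad X^t-W^t=(1-c)D^t,\qquad D^t=(1-c)D^{t-1}+\Delta^t.
$$
Young's convolution inequality gives
$$
\sum\nolimits_{t\le T}\|D^t\|^2\le c^{-2}\sum\nolimits_{t\le T}\|\Delta^t\|^2.\tag{6}
$$
Let $U^t:=Z^t-X^t\in A_t\partial\psi(X^t)$. As $\psi$ is a norm, $\langle U^t,W\rangle\le A_t\psi(W)$ for all $W$, with equality at $W=X^t$. Recursion (2) becomes
$$
\rho_t\Delta^t+\epsilon_t(X^t-W^0)+U^t-\rho_tU^{t-1}+\eta\nabla f(W^{t-1})=-\eta\zeta_t.\tag{7}
$$
The vector $Z^t+\eta\zeta_t$ is $\mathcal F_{t-1}$-measurable. Hence $-\mathbb E\langle\zeta_t,X^t-W\rangle=\mathbb ER_t$ for every square-integrable $\mathcal F_{t-1}$-measurable $W$.

**Part (a).** Take the inner product of (7) with $\Delta^t$, and use
$$
\begin{aligned}
\langle X^t-W^0,\Delta^t\rangle&\ge\tfrac12\|X^t-W^0\|^2-\tfrac12\|X^{t-1}-W^0\|^2,\\
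\langle U^t-\rho_tU^{t-1},\Delta^t\rangle&\ge\eta\psi(X^t)-\eta\psi(X^{t-1}),\\
\langle\nabla f(W^{t-1}),\Delta^t\rangle&\ge f(X^t)-f(X^{t-1})-\tfrac L2\|\Delta^t\|^2-L\|D^{t-1}\|\|\Delta^t\|.
\end{aligned}
$$
Sum over $t=2,\dots,T$ and take expectations. The sums of the difference terms are bounded below, because $\epsilon_t$ decreases and $F$ is bounded below. By (6),
$$
\Big(0.7-\frac{3\eta L}{2c}\Big)\sum_t\mathbb E\|\Delta^t\|^2\le\eta\sum_t\mathbb ER_t+O(1).
$$
The coefficient on the left exceeds $1/2$. Applying (6) again proves (a).

**Parts (b) and (c).** Fix $W$ and define
$$
\mathcal B_t:=\tfrac12\|X^t-W\|^2+A_t\psi(W)-\langle U^t,W\rangle\ge0.
$$
Take the inner product of (7) with $X^t-W$. Using $\langle U^t-\rho_tU^{t-1},X^t\rangle\ge\eta\psi(X^t)$ and expanding squares, we get
$$
\begin{aligned}
\mathcal B_t-\rho_t\mathcal B_{t-1}+\tfrac{\rho_t}2\|\Delta^t\|^2&+\eta\big[\langle\nabla f(W^{t-1}),X^t-W\rangle+\psi(X^t)-\psi(W)\big]\\
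&\le\tfrac{\epsilon_t}2\|W^0-W\|^2-\eta\langle\zeta_t,X^t-W\rangle.
\end{aligned}
$$
For (b), take $W=0$, so that $\mathcal B_t=\|X^t\|^2/2$, and use
$$
\langle\nabla f(W^{t-1}),X^t\rangle\ge-M+c^{-1}\big(f(W^t)-f(W^{t-1})\big)-\tfrac L2\|D^t\|^2.
$$
For (c), take a minimizer $W$ of $F$ and use
$$
\langle\nabla f(W^{t-1}),X^t-W\rangle\ge f(X^t)-f(W)-\tfrac L2\|D^t\|^2.
$$
After summation, (6) lets the terms in $\Delta^t$ absorb those in $D^t$. Since $\rho_t\le1$ and $\sum_{t\le T}\epsilon_t=O(\log T)$, we obtain respectively
$$
\begin{aligned}
\tfrac12\mathbb E\|X^T\|^2+\eta\sum_t\mathbb E[\psi(X^t)-M-R_t]&\le O(\log T),\\
\eta\sum_t\mathbb E[F(X^t)-F^*-R_t]&\le O(\log T).
\end{aligned}
$$
These inequalities, with $\psi\ge0$ and $\mathbb ER_t\le\eta d\nu^2$, prove (b) and (c). ∎

### A.2 Proof of Lemma 2

Run the recursion for $(Z,W)$ from two arbitrary states at a time $j\ge1$, with the same samples. Let $z_t$ and $w_t$ be the distances between their $Z$-components and between their $W$-components. Since $\operatorname{prox}_t$ is nonexpansive,
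$$
z_t\ge\rho_tz_{t-1}-\eta Lw_{t-1},\qquad w_t\le(1-c)w_{t-1}+cz_t.\tag{8}
$$
Put $b:=1-c/2$, so that $1-c\le b^2$. We claim that
$$
z_j>0\text{ and }w_j\le2z_j\quad\Longrightarrow\quad w_t\le az_t\text{ and }z_t\ge b\rho_tz_{t-1}\text{ for all }t>j.\tag{9}
$$
Suppose that $w_{t-1}\le az_{t-1}$. Then (3) and (8) give $z_t\ge b\rho_tz_{t-1}$, and therefore
$$
\frac{w_t}{z_t}\le\frac b{\rho_t}\,\frac{w_{t-1}}{z_{t-1}}+c.
$$
Unroll this inequality, using $\rho_{i+1}\cdots\rho_t=\sqrt{i/t}$ and $t/i\le1+t-i$. The result is $w_t/z_t\le2\sum_{i=j}^tb^{t-i}\sqrt{t/i}\le a$, which proves (9) by induction.

Now start at time $j$ from $(z,G(z))$, where $G$ is nonexpansive. By (9), the map from $z$ to the $Z$-component at any later time is bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so the map is a bijection. Taking $j=1$ and $G=(1-c)W^0+c\operatorname{prox}_1$ proves (a).

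For (b), let $\hat Z^j$ be the unique point such that the run started at time $j$ from $(\hat Z^j,\operatorname{prox}_j(\hat Z^j))$ ends at the actual $Z^T$. It depends only on $Z^T,\xi_{j+1},\dots,\xi_T$.

Compare this run with the actual one. Since $z_T=0$, (9) forces $z_t\le w_t/2$ for all $t\in[j,T]$. Thus (8) gives
$$
w_t\le bw_{t-1},\qquad \sqrt{t-1}\,z_{t-1}\le\sqrt t\,z_t+\eta L\sqrt t\,w_{t-1}.
$$
Summing the second inequality over $t=j+1,\dots,T$ yields
$$
z_j\le\eta Lw_j\sum\nolimits_{i\ge0}b^i\sqrt{2+i}\le a\eta Lw_j.
$$
Finally, $w_j\le z_j+\|X^j-W^j\|\le z_j+\|D^j\|$. Since $a\eta L\le1/2$, this proves (b). ∎

### A.3 Proof of Lemma 3

**Information and volume.** By Lemma 2(a), every $Z^t$ has a density. Hence the Jacobian $P_t$ of $\operatorname{prox}_t$ at $Z^t$ exists almost surely. Holding the samples fixed, let $N_t$ be the Jacobian of $W^t$ with respect to $Z^t$, and let $S_t$ be that of $Z^t$ with respect to $Z^{t-1}$. With $H_t:=\nabla^2f_{\xi_t}(W^{t-1})$, the chain rule gives
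$$
S_t=\rho_tI-\eta H_tN_{t-1},\qquad N_t=(1-c)N_{t-1}S_t^{-1}+cP_t,\qquad N_1=cP_1.
$$
The matrix $N_t$ is $\mathcal F_t$-measurable, $\|N_t\|\le a$, and $\|S_t^{-1}\|\le2$.

Write $h$ for differential entropy. Since $Z^1$ is independent of $\xi_{2:T}$, a change of variables gives
$$
I(\xi_{2:T};Z^T)=h(Z^T)-h(Z^1)-\sum_{t=2}^T\mathbb E\log\det S_t.
$$
The entropy $h(Z^1)$ is finite by Assumption 2. Lemma 1(b) and $\|U^T\|=O(T)$ give $\mathbb E\|Z^T\|^2=O(T^2)$, so $h(Z^T)\le d\log T+O(1)$.

The chain rule for information, independence of the samples, and data processing give
$$
I(\xi_{2:T};Z^T)=\sum_{t=2}^TI\big(\xi_t;(Z^T,\xi_{t+1:T})\big)\ge\sum_{t=2}^TI(\xi_t;\hat Z^t).
$$
It therefore suffices to show that $-\mathbb E\log\det S_\tau\lesssim\eta\Lambda\,\mathbb Ek_0(X^\tau)$.

**The determinant.** For any matrix $J$ with $\|J\|\le1/2$, the power series of the logarithm gives $-\log\det(I-J)\le\operatorname{tr}J+\|J\|_F^2$. Apply this to $J=\eta H_tN_{t-1}/\rho_t$. Writing $\|\cdot\|_*$ for the nuclear norm, we have
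$$
\mathbb E\big[\|H_tN_{t-1}\|_F^2\mid\mathcal F_{t-1}\big]\le L_2^2\|N_{t-1}\|_F^2\le aL_2^2\|N_{t-1}\|_*.
$$
Consequently,
$$
-\mathbb E\log\det S_t\le\eta\,\mathbb E\operatorname{tr}\big(\nabla^2f(W^{t-1})N_{t-1}\big)+a\eta^2L_2^2\,\mathbb E\|N_{t-1}\|_*+O(1/t).\tag{10}
$$
Since $S_t^{-1}=I+(\epsilon_tI+\eta H_tN_{t-1})S_t^{-1}$, we can write
$$
N_t=(1-c)N_{t-1}+cP_t+\Xi_t,\qquad \|\Xi_t\|_*\le2\eta\|N_{t-1}\|_F\|H_tN_{t-1}\|_F+O(1/t).
$$
Thus $\mathbb E\|\Xi_t\|_*\le2a\eta L_2\,\mathbb E\|N_{t-1}\|_*+O(1/t)$. All these matrices are bounded, so shifting the index changes their time averages by $o(1)$. Averaging the recursion and using $2a\eta L_2\le c/4$, we get
$$
\mathbb E\|N_\tau\|_*\lesssim\mathbb E\operatorname{tr}P_\tau,\qquad \mathbb E\|\Xi_\tau\|_*\lesssim\eta L_2\,\mathbb E\operatorname{tr}P_\tau.
$$
Each $P_j$ is positive semidefinite and has an eigenbasis of group directions. Hence, for every $W$,
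$$
\operatorname{tr}(\nabla^2f(W)P_j)\le\ell\operatorname{tr}P_j,\qquad \operatorname{tr}(\nabla^2f(W)\Xi_j)\le L_2\|\Xi_j\|_*.
$$
Substitute $N_t=\sum_{j\le t}(1-c)^{t-j}(cP_j+\Xi_j)$, with $\Xi_1=0$, into (10) and average. This gives
$$
-\mathbb E\log\det S_\tau\lesssim\eta(\ell+\eta L_2^2)\,\mathbb E\operatorname{tr}P_\tau.
$$

**The trace.** On a zero group, $P_t$ vanishes. On a nonzero group, it has eigenvalue one along $Z_g^t$, and its other eigenvalues equal $\|X_g^t\|/\|Z_g^t\|\le\|X^t\|/(\lambda A_t)$. Lemma 1(b) therefore gives $\mathbb E\operatorname{tr}P_\tau=\mathbb Ek_0(X^\tau)+o(1)$, which completes the proof. ∎

### A.4 Proof of Theorem 1

Choose $\gamma$ small enough that (3) holds, and first fix $r\ge\eta\nu$. We drop the index $\tau$ from $X,Z,\hat Z,D,R,\xi$, and $\zeta$. "The past" means $\tau$ together with $\mathcal F_{\tau-1}$.

Put $Y:=Z+\eta\zeta$ and $\theta_g:=\lambda_gA_\tau$, and define
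$$
e_g:=\frac{Y_g}{\|Y_g\|},\quad v_g:=\|Y_g\|-\theta_g,\quad \omega_g:=-\langle e_g,\zeta_g\rangle,\quad u_g:=\langle e_g,\hat Z_g-Z_g\rangle.
$$
The past determines $e_g$ and $v_g$. Conditionally on it, Assumption 2 gives
$$
\mathbb E\omega_g=0,\quad \mathbb E|\omega_g|\le\nu,\quad \mathbb E(\omega_g)_+\ge\sigma,\quad \mathbb E\big[(1+\omega_g^2/\nu^2)\exp(4|\omega_g|/\nu)\big]\le C.\tag{11}
$$
Let $s(x):=1/(1+\exp(-x/r))$ and $q:=s(1-s)$. Then $s'=q/r$, and both $\log s$ and $\log q$ are $1/r$-Lipschitz. Set
$$
k:=\mathbb Ek_0(X),\qquad K:=\mathbb E\sum\nolimits_gs(v_g),\qquad Q:=\mathbb E\sum\nolimits_gq(v_g).
$$
Thus $K$ is a smoothed count of the nonzero groups, and $Q$ is a smoothed count of the groups near their threshold.

Our test vector $\phi$ has blocks
$$
\phi_g:=s(\|\hat Z_g\|-\theta_g)\,\hat Z_g/\|\hat Z_g\|.
$$
We will bound $-\mathbb E\langle\phi,\zeta\rangle$ from below by $Q$ and from above by $K$.

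**Step 1: Each group is asymptotically one-dimensional.** Let $y$ be $Z-Y$ or $\hat Z-Y$. Its second moment is bounded by Lemmas 1 and 2, while $\theta_g\to\infty$ in probability.

If $\|Y_g\|\ge\theta_g/2$, then
$$
0\le\|Y_g+y_g\|-\|Y_g\|-\langle e_g,y_g\rangle\le\frac{\|y\|^2}{\theta_g},\qquad \Big\|\frac{Y_g+y_g}{\|Y_g+y_g\|}-e_g\Big\|\le\frac{4\|y\|}{\theta_g}.
$$
Otherwise, both $\|Y_g+y_g\|-\theta_g$ and $v_g+\langle e_g,y_g\rangle$ are at most $\|y\|-\theta_g/2$, which tends to $-\infty$ in probability. Up to errors that vanish in probability, we therefore have
$$
\begin{gathered}
s(\|Z_g\|-\theta_g)\approx s(v_g+\eta\omega_g),\qquad q(\|Z_g\|-\theta_g)\approx q(v_g+\eta\omega_g),\\
\phi_g\approx s(v_g+\eta\omega_g+u_g)\,e_g,\\
X_g-\operatorname{prox}_\tau(Y)_g\approx\big[(v_g+\eta\omega_g)_+-(v_g)_+\big]e_g.
\end{gathered}\tag{12}
$$
In the last line, the change of direction contributes an additional error of at most $2\eta\|\zeta\|\,\|\operatorname{prox}_\tau(Y)\|/\theta_g$. This vanishes in probability by Lemma 1(b), since $\|\operatorname{prox}_\tau(Y)\|\le\|X\|+\eta\|\zeta\|$.

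Every error in (12) is bounded by $2+2\eta\|\zeta\|$, whose fourth moment is bounded. Hence the errors also vanish in $L^2$.

**Step 2: Comparing the counts.** For real $x$,
$$
\mathbb 1\{x>0\}\le2s(x),\qquad \mathbb 1\{0<x\le r\}\le6q(x),\qquad s(x)\le\mathbb 1\{x>0\}+2q(x).
$$
Apply these at $x=\|Z_g\|-\theta_g$. Since $r\ge\eta\nu$, a shift by $\eta\omega_g$ changes $s$ or $q$ by a factor between $\exp(-|\omega_g|/\nu)$ and $\exp(|\omega_g|/\nu)$. By (11), (12), and Jensen's inequality,
$$
k\lesssim K,\qquad \mathbb E[k_0(X)-k_r(X)]\lesssim Q,\qquad K\lesssim k+Q.\tag{13}
$$
Next,
$$
\omega_g\big[(v_g+\eta\omega_g)_+-(v_g)_+\big]\le\eta\omega_g^2\,\mathbb 1\{v_g+\eta|\omega_g|>0\}\le2\eta\omega_g^2\,s(v_g)\exp(|\omega_g|/\nu).
$$
With (11) and (12), this bounds $\mathbb ER$. Lemmas 1(a) and 2(b) then give the other two bounds in
$$
\mathbb ER\lesssim\eta\nu^2K,\qquad \mathbb E\|D\|^2\lesssim\eta^2\nu^2K,\qquad \mathbb E\sum\nolimits_gu_g^2\lesssim(\eta L)^2\eta^2\nu^2K.\tag{14}
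$$
Let $\bar\phi_g:=s(v_g)e_g$, which is determined by the past. We have
$$
|s(v_g+\eta\omega_g+u_g)-s(v_g)|\le\frac{\eta|\omega_g|}r\,s(v_g)\exp(|\omega_g|/\nu)+\frac{|u_g|}r.
$$
Using $s^2\le s$, we obtain
$$
\mathbb E\|\bar\phi\|^2\le K,\qquad \mathbb E\|\phi-\bar\phi\|^2\lesssim(\eta\nu/r)^2K,\qquad \mathbb E\|\phi\|^2\lesssim K.\tag{15}
$$

**Step 3: The lower bound.** The product $\omega[s(v+\eta\omega)-s(v)]$ is always nonnegative. For $\omega\ge0$, integrating $s'(v+x)\ge q(v)\exp(-x/r)/r$ shows that it is at least
$$
q(v)\,\omega\big(1-\exp(-\eta\omega/r)\big)\ge q(v)\,\frac{\eta\omega^2}{r+\eta\omega}.
$$
The last fraction is convex and increasing in $\omega\ge0$. Jensen's inequality, (11), and $\eta\sigma\le r$ give
$$
\mathbb E\sum\nolimits_g\omega_g\,s(v_g+\eta\omega_g)\ge\frac{\eta\sigma^2}{2r}Q.
$$
To account for $u_g$, distinguish the cases $|u_g|/r\le|\omega_g|/\nu$ and $|u_g|/r>|\omega_g|/\nu$. They give, respectively, the two terms in
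$$
|\omega_g|\,\big|s(v_g+\eta\omega_g+u_g)-s(v_g+\eta\omega_g)\big|\le\frac{|u_g|}r|\omega_g|\,s(v_g)\exp(2|\omega_g|/\nu)+\frac{\nu u_g^2}{r^2}.
$$
Sum over $g$, and use Cauchy–Schwarz, (11), (14), and $r\ge\eta\nu$. The expected sum is at most $C\eta^2L\nu^2K/r+o(1)$. By (12),
$$
-\mathbb E\langle\phi,\zeta\rangle\ge\frac{\eta\sigma^2}{2r}Q-C\frac{\eta^2L\nu^2}rK-o(1).\tag{16}
$$

**Step 4: The upper bound.** Let $\hat X:=\operatorname{prox}_\tau(\hat Z)$ and $\hat\zeta:=\zeta_\xi(\hat X)$. We use the following form of the Donsker–Varadhan inequality. If $\mathbb E_{\xi'\sim\mathcal D}\exp G(\xi',z)\le1$ for every $z$, then $\mathbb EG(\xi_t,\hat Z^t)\le I(\xi_t;\hat Z^t)$.

For a fixed value of $\tau$, both $\phi$ and $\hat X$ are functions of $\hat Z$. By Assumption 2, the inequality applies to
$$
G=-\beta\langle\phi,\hat\zeta\rangle-\beta^2\nu^2\|\phi\|^2/2
$$
for every $\beta>0$. Average over $\tau$ and optimize $\beta$. Lemma 3, (13), and (15) give
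$$
-\mathbb E\langle\phi,\hat\zeta\rangle\lesssim\nu\sqrt{\eta\Lambda}\,K.\tag{17}
$$
It remains to replace $\hat\zeta$ by $\zeta$. We have $\hat\zeta-\zeta=\bar H(\hat X-W^{\tau-1})$, where the symmetric matrix $\bar H$ is the average of $\nabla^2f_\xi-\nabla^2f$ over the segment from $W^{\tau-1}$ to $\hat X$.

Clearly $\|\bar H\|\le2L$. Since $\bar\phi$ is determined by the past, Assumption 1 also gives $\mathbb E\|\bar H\bar\phi\|^2\le4L_2^2K$. Moreover,
$$
\|\hat X-W^{\tau-1}\|\le\|\hat Z-Z\|+\|D\|\le2\|D\|.
$$
Split $\phi=\bar\phi+(\phi-\bar\phi)$, and apply Cauchy–Schwarz with (14) and (15):
$$
\mathbb E\langle\phi,\hat\zeta-\zeta\rangle\lesssim\eta L_2\nu K+\frac{\eta^2L\nu^2}rK.\tag{18}
$$

**Step 5: Conclusion.** Since $\eta L_2\le\sqrt{\eta\Lambda}$, inequalities (16)–(18) give
$$
Q\lesssim\delta K,\qquad \delta:=r/r_0+\kappa^2\eta L.
$$
By (13), $K\le C'k+C'\delta K+o(1)$ for a constant $C'$ that depends only on $c$. If $C'\delta\le1/2$, then $K\lesssim k$, and (13) gives
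$$
\mathbb E[k_0(X)-k_r(X)]\lesssim\delta k.
$$
If $C'\delta>1/2$, the same bound holds because its left side is at most $k$. This proves (4) for $r\ge\eta\nu$.

At $r=\eta\nu$, the bound $\Lambda\le2L$ gives
$$
\delta=\kappa^2\sqrt{\eta\Lambda}+\kappa^2\eta L\le3\kappa^2\sqrt{\eta L}\le3\sqrt\gamma.
$$
The left side of (4) is nondecreasing in $r$, so (4) also holds for $r<\eta\nu$. For small $\gamma$, the choice $r=\eta\nu$ has $C'\delta\le1/2$. Then $K\lesssim k$, and (14) gives the second bound in (5).

Finally, take $\gamma$ small and $r=r_0/C$ with $C$ large, so that (4) reads $\mathbb E[k_0(X)-k_r(X)]\le k/2+o(1)$. Then $k\le2\,\mathbb Ek_r(X)+o(1)$. Since $k_r(X)\le\sum_g\min\{1,\|X_g\|/r\}$, the first bound in (5) follows. ∎

### A.5 Proof of Theorem 2

Put $\Psi:=\mathbb E\psi(X^\tau)$. By (5) and the identity $\eta\nu^2/r_0=\kappa^4\Lambda r_0$,
$$
\mathbb Ek_0(X^\tau)\lesssim\frac\Psi{\lambda r_0},\qquad \mathbb ER_\tau\lesssim\frac{\kappa^4\Lambda r_0}\lambda\,\Psi.\tag{19}
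$$
For large $C_0$, this gives $\mathbb ER_\tau\le\Psi/4+o(1)$. Lemma 1(b) then yields $\Psi\le4M/3+o(1)$, which proves (a).

For (b), the definition of $W^\circ$ and Lemma 1(c) give
$$
f(W^\circ)+\tfrac12\psi(W^\circ)+\tfrac12\Psi\le\mathbb EF(X^\tau)\le f(W^\circ)+\psi(W^\circ)+\tfrac14\Psi+o(1).
$$
Hence $\Psi\le2\lambda B+o(1)$. Substituting this into (19) and applying Lemma 1(c) again proves (b). ∎

### A.6 Proof of Theorem 3

Lemma 1(c) and strong convexity give $\sum_{t\le T}\mathbb E\|X^t-W^*\|^2=O(T)$. The same bound holds for the exponential averages $W^t$.

Let $p:=-\nabla f(W^*)\in\partial\psi(W^*)$ and $G^t:=Z^t-W^*-A_tp$. Since $W^*=\operatorname{prox}_t(W^*+A_tp)$ and $\operatorname{prox}_t$ is monotone,
$$
\langle G^t,X^t-W^*\rangle\ge0.\tag{20}
$$
Put $\mu:=\eta(1-c)/c$, and define
$$
\hat G^t:=G^t-\mu H(W^{t-1}-W^*),\qquad m_t:=W^0-W^*-\mu H(W^{t-2}-W^*).
$$
Substituting $\eta W^{t-1}=\eta X^{t-1}-\mu(W^{t-1}-W^{t-2})$ into (2) gives
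$$
\hat G^t=\rho_t\hat G^{t-1}+\epsilon_tm_t-\eta H(X^{t-1}-W^*)-\eta\zeta_t.\tag{21}
$$
Expand the squared $H^{-1}$-norm of (21), and apply convexity to $\rho_t\hat G^{t-1}+\epsilon_tm_t$. The cross term with $\zeta_t$ has mean zero. The cross term between $G^{t-1}$ and $X^{t-1}-W^*$ is nonpositive by (20). Therefore
$$
\mathbb E\|\hat G^t\|_{H^{-1}}^2\le\mathbb E\|\hat G^{t-1}\|_{H^{-1}}^2+O\big(1+\mathbb E\|X^{t-1}-W^*\|^2+\mathbb E\|W^{t-2}-W^*\|^2\big).
$$
It follows that $\hat G^t$, $G^t$, and $m_t$ have second moments $O(t)$. Summing the expectation of (21) now gives $\sum_{t<T}\mathbb E(X^t-W^*)=O(\sqrt T)$. Thus $\mathbb EX^\tau\to W^*$.

The vector $U^t/A_t-p=(G^t-X^t+W^*)/A_t$ has second moment $O(1/t)$, and $\mathbb E\|X^\tau\|^2=O(1)$. Consequently,
$$
\lambda_g\mathbb E\|X_g^\tau\|=\mathbb E\langle U_g^\tau/A_\tau,X_g^\tau\rangle=\langle p_g,\mathbb EX_g^\tau\rangle+o(1)\longrightarrow\langle p_g,W_g^*\rangle=\lambda_g\|W_g^*\|.
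$$
The sparsity bound follows from (5) and the concavity of $\min\{1,\cdot\}$. The objective bound follows from (5) and Lemma 1(c). ∎

### A.7 Proof of Proposition 1

**Part (a).** The objective is strongly convex, and $H\mathbf 1=\frac{d+1}2\mathbf 1$. Its only stationary point is therefore $W^*=x\mathbf 1/d$, where $x=4-2d/(d+1)\ge2$.

For any $W$, put $S:=\sum_iW_i$ and $k:=k_0(W)$. Then
$$
F(W)-F^*\ge\tfrac12\langle W-W^*,H(W-W^*)\rangle=\tfrac14\|W-W^*\|^2+\tfrac14(S-x)^2.\tag{22}
$$
For $k\ge1$,
$$
\|W-W^*\|^2\ge\tfrac12\|W\|^2-\|W^*\|^2\ge\frac{S^2}{2k}-\frac{x^2}d.
$$
Minimizing over $S$ gives
$$
F(W)-F^*\ge\frac{x^2}4\Big(\frac1{2k+1}-\frac1d\Big),
$$
which also holds for $k=0$. Since $x\ge2$ and $F\ge F^*$, part (a) follows.

**Part (b).** Here $\ell=1$, $L=L_2=(d+1)/2$, $\nu=\varepsilon d$, and $\kappa=\sqrt{2\pi}$. Hence
$$
\Lambda\in[1,2],\qquad r_0=\frac{\varepsilon}{2\pi\sqrt\Lambda},\qquad B=4-\frac d{d+1}.
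$$
For large $C_1$, both hypotheses of Theorem 2 hold. That theorem gives the two upper bounds, and its proof gives $\mathbb E\|X^\tau\|_1\lesssim1$. By (a) and Jensen's inequality,
$$
\mathbb EF(X^\tau)-F^*\ge\frac1{2\,\mathbb Ek_0(X^\tau)+1}-\frac1d.
$$
Since $C_1/d\le\varepsilon\le1/C_1$, inserting either upper bound gives the lower bound for the other quantity once $C_1$ is large enough.

**Part (c).** Condition on the past of proximal SGD. A coordinate of the next iterate is zero only if a Gaussian variable with standard deviation $\eta\nu\ge\eta$ falls in an interval of length $2\eta$. This has probability at most $2/\sqrt{2\pi}<4/5$.

Finally, setting at least half of the entries of $W^*$ to zero gives $|S-x|\ge x/2\ge1$. By (22), $F$ then increases by at least $1/4$. ∎
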